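\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Sharp noise dependence in dimension reduction]{Sharp noise dependence in dimension reduction for optimal unions of subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
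A union of $l$ subspaces of dimension $k$ can be fitted to data in $\R^N$ by mapping the data at random to $\R^r$, clustering them there, and fitting one subspace to each cluster in $\R^N$. We determine how the error of this scheme depends on the optimal error $\rho$ of the normalized data, for every $r>k$. For a Gaussian map the error is at most $\rho^{\theta-o(1)}$, uniformly in $N$ and in the number of points, where $\theta=(r-k)/(r+k)$ for $r\le k^2$ and $\theta=1$ for $r>k^2$. If $l\ge k+2$ and the clustering is only required to be optimal within a fixed factor larger than one, no random matrix of full rank has a better exponent. We also show that $r=O(\e^{-2}k\log(3l/\rho))$ suffices for an error $(1+\e)\rho$. This replaces the additive term in a theorem of Aldroubi, Anastasio, Cabrelli and Molter by one that decays exponentially in $\e^2r/k$.
\end{abstract}

\maketitle

\section{Introduction}

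Given points $\F=\{f_1,\dots,f_m\}$ in $\R^N$, we look for $l$ subspaces of dimension at most $k$ whose union is closest to $\F$ in the least squares sense. An optimal union exists \cite{ACM}, and it is easy to compute once the corresponding partition of the data is known. Finding the partition is the expensive step. Aldroubi, Anastasio, Cabrelli and Molter \cite{AACM} proposed to carry out this step on the image of $\F$ under a random matrix $A\in\R^{r\times N}$, and to return to $\R^N$ only to fit the subspaces.

Their analysis has two parts. If the data lie exactly on a union of subspaces, then any $r>k$ gives an optimal model almost surely. For general data, normalized so that $\sum_j\|f_j\|^2=1$, their main theorem bounds the error of the resulting model $B$ by
\begin{equation}\label{old}
e(\F,B)\le(1+\e)e_0(\F)+\e\sqrt{l(d-k)}
\end{equation}
when $r$ is of order $\e^{-2}\log m$. Here $e_0(\F)$ is the optimal error and $d$ is the rank of the data. The bound does not tend to zero with $e_0(\F)$, and an additive error $\eta$ costs about $l(d-k)\eta^{-2}\log m$ dimensions. Later work gives a relative error $1+\e$ with $r=O(lk/\e^2)$ \cite{CEMMP}, or with $r=O(k^2\e^{-3}\log(2k/\e)\log m)$ \cite{KR}. These results do not cover the range of dimensions just above $k$, where exact data are already recovered.

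In this article we treat all $r>k$. We prove that the error is bounded by a power of $e_0(\F)$, independently of $m$, $d$ and $N$, and we find the best exponent for approximate solvers. It equals $(r-k)/(r+k)$ up to $r=k^2$ and then jumps to $1$. We next prove that a relative error $1+\e$ is reached in a dimension that is linear in $k$ and logarithmic in $l$ and $1/e_0(\F)$. Neither result assumes anything about the angles between the subspaces, the sizes of the clusters, or the distribution of the noise.

\section{Preliminaries}

Throughout, $1\le k<N$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_\op$ for the operator norm. The matrix with columns $f_1,\dots,f_m$ is $M$, and $M_S$ is its submatrix with columns indexed by $S$. The data are \emph{normalized} if $\|M\|=1$.

A \emph{bundle} is a family $B=\{V_1,\dots,V_l\}$ of subspaces of dimension at most $k$. Following \cite{AACM}, put
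$$d(f,B)=\min_i d(f,V_i),\qquad e(\F,B)=\sum_{j=1}^m d^2(f_j,B),\qquad e_0(\F)=\min_B e(\F,B),$$
and call $\F$ \emph{$(l,k,\rho)$-sparse} if $e_0(\F)\le\rho$.

Let $E_k(M)$ be the smallest error of a single subspace of dimension at most $k$. By the Eckart--Young theorem, $E_k(M)=\sum_{i>k}\la_i$, where $\la_1\ge\la_2\ge\cdots$ are the eigenvalues of $MM^*$. Its square root is the distance from $M$ to the matrices of rank at most $k$, and is therefore a $1$-Lipschitz function of $M$.

For a partition $\bS=\{S_1,\dots,S_l\}$ of $\{1,\dots,m\}$, with empty cells allowed, let
$$\cost(\F,\bS)=\sum_{i=1}^l E_k(M_{S_i}).$$
Then $e_0(\F)=\min_{\bS}\cost(\F,\bS)$. A bundle $B$ is \emph{generated} by $\bS$ if each $V_i$ is a best subspace for $M_{S_i}$. In that case $e(\F,B)\le\cost(\F,\bS)$.

\begin{definition}
Let $A\in\R^{r\times N}$ and $\alpha\ge1$. A partition $\bS$ is \emph{$\alpha$-optimal} for $A\F$ if $\cost(A\F,\bS)\le\alpha\,e_0(A\F)$. We denote by $\err_\alpha(\F,A)$ the supremum of $e(\F,B)$ over all bundles $B$ in $\R^N$ generated by such partitions.
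\end{definition}

The scheme of \cite{AACM} is the case $\alpha=1$. Larger values of $\alpha$ allow the reduced problem to be solved approximately.

We call $A$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1/r)$ variables. We call it \emph{subgaussian} with constant $\kappa$ if the entries $\xi$ of $\sqrt r A$ are independent and satisfy $\Ex\xi=0$, $\Ex\xi^2=1$ and $\Ex\exp(\xi^2/\kappa^2)\le2$. This includes the Gaussian and Bernoulli matrices used in \cite{AACM}. Finally, set $\psi(x)=\sqrt x+x$.

\section{Main results}

We state the results here and prove them in Section \ref{proofs}.

\subsection{Dimensionality reduction: An arbitrary dimension $r>k$}

Define
$$\theta(k,r)=\begin{cases}\dfrac{r-k}{r+k}&\text{if }k<r\le k^2,\\[2mm] 1&\text{if }r>k^2.\end{cases}$$

\begin{theorem}\label{upper}
Let $r>k$, $0<\theta<\theta(k,r)$, $\alpha\ge1$ and $0<\delta<1$. There is a constant $C=C(k,l,r,\theta,\alpha,\delta)$ with the following property. If $\rho>0$, the data $\F\subseteq\R^N$ are normalized and $(l,k,\rho)$-sparse, and $A\in\R^{r\times N}$ is Gaussian, then with probability at least $1-\delta$,
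$$\err_\alpha(\F,A)\le C\rho^{\theta}.$$
If $r\ge k^2+k$, this also holds with $\theta=1$.
\end{theorem}

When $e_0(\F)=0$ we may let $\rho\to0$ and then $\delta\to0$, which gives exact recovery almost surely. Thus the exact recovery in \cite{AACM} is stable under noise, even for $r=k+1$.

Since $\err_\alpha(\F,A)\ge e_0(\F)$, an exponent larger than $1$ is impossible. The next theorem shows that the other values of $\theta(k,r)$ are also optimal, and that changing the distribution of $A$ does not help.

\begin{theorem}\label{lower}
Let $k<r\le k^2$, $l\ge k+2$, $N\ge lk+r+2$, $\alpha>1$ and $\theta>\theta(k,r)$. Let $A\in\R^{r\times N}$ be any random matrix that has rank $r$ almost surely. For all $C>0$ and $0<\delta<1$ there is a normalized data set $\F\subseteq\R^N$ with $e_0(\F)>0$ such that, with probability at least $1-\delta$,
$$\err_\alpha(\F,A)>C\,e_0(\F)^\theta .$$
\end{theorem}

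For planes ($k=2$), for example, the best exponent is $1/5$ in $\R^3$, $1/3$ in $\R^4$, and $1$ from $\R^5$ on.

\subsection{Dimensionality reduction: Relative error $1+\e$}

Theorem \ref{upper} describes the behavior as $\rho\to0$ with the other parameters fixed. The next estimate is explicit in all the parameters. For $0<x\le1$, let
$$D(x)=k\log(3l/x)+\log(1/\delta).$$

\begin{theorem}\label{relative}
Let $\F$ be normalized, let $A\in\R^{r\times N}$ be subgaussian with constant $\kappa$, and let $0<\delta<1$. With probability at least $1-\delta$, every partition $\bS$ with $x=\cost(\F,\bS)>0$ satisfies
$$|\cost(A\F,\bS)-x|\le C\,x\,\psi\big(D(x)/r\big),$$
where $C$ depends only on $\kappa$.
\end{theorem}

A partition of cost zero keeps cost zero under every linear map.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{relative}, let $0<\e,\eta\le1$. There is $C_1=C_1(\kappa)$ such that, if
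$$r\ge C_1\e^{-2}\big(k\log(3l/\eta)+\log(1/\delta)\big),$$
then with probability at least $1-\delta$,
$$\err_\alpha(\F,A)\le(1+\e)\,\alpha\max\{e_0(\F),\eta\}\qquad\text{for all }\alpha\ge1.$$
Consequently, for every $r$, with probability at least $1-\delta$,
\begin{equation}\label{new}
\err_1(\F,A)\le(1+\e)e_0(\F)+6\,l\,\delta^{-1/k}\exp\Big(-\frac{\e^2r}{C_1k}\Big).
\end{equation}
\end{corollary}

Compared with \eqref{old}, the dimension needed for an additive term $\eta$ no longer involves $m$ or the rank of the data, and it is logarithmic in $l$ and $1/\eta$. The product $k\log(1/x)$ in Theorem \ref{relative} cannot be reduced in general.

\begin{proposition}\label{logsharp}
There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $l>k$, $r>k$ and $2^{-k}\le\eta\le k^{-2}$. There is a normalized data set $\F$ such that, for Gaussian $A$ and with probability at least $9/10$, some partition satisfies $\cost(\F,\bS)\ge\eta$ and
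$$\cost(A\F,\bS)\le\Big(1-c\min\Big\{1,\sqrt{k\log(1/\eta)/r}\Big\}\Big)\cost(\F,\bS).$$
\end{proposition}

\section{Proofs}\label{proofs}

\subsection{Background and supporting results}

Let $M$ be any matrix with columns $f_j$. For a set of indices $J$, let $V_J=\spn\{f_j\}_{j\in J}$, let $P_J$ be the orthogonal projection onto $V_J$, and let $v_J=\det(M_J^*M_J)$, with $v_\emptyset=1$. For $j\notin J$ we have $v_{J\cup\{j\}}=v_J\,d^2(f_j,V_J)$. The sum
$$\varphi_s(M)=\sum_{|J|=s}v_J$$
is the $s$-th elementary symmetric function of the eigenvalues $\la_i$ of $MM^*$.

The following lemma collects facts about volume sampling \cite{DRVW} and determinantal sampling \cite{DKM} in the form that we need.

\begin{lemma}\label{vol}
For every $s\ge0$,
\begin{equation}\label{sym}
\frac{E_s(M)}{s+1}\,\varphi_s(M)\le\varphi_{s+1}(M)\le E_s(M)\,\varphi_s(M).
\end{equation}
Suppose that $E=E_k(M)>0$, and put $\la=E/k$ and $H=MM^*(MM^*+\la I)^{-1}$. Then $\varphi_k(M)\ge E^k/k!$, $\tr H\le2k$, and the following hold.
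\begin{enumerate}
\item[(a)] If $J$ is drawn among all index sets with probability proportional to $\la^{-|J|}v_J$, then $\Ex P_J=H$ and $\Ex|J|^2\le6k^2$.
\item[(b)] If $J$ is drawn among the sets of size $k$ with probability $v_J/\varphi_k(M)$, then
$$\Ex\sum_jd^2(f_j,V_J)\le(k+1)E,\qquad \|(I-H)x\|\le\Ex\,d(x,V_J)\quad\text{for all }x.$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(s+1)\varphi_{s+1}=\sum_{|I|=s}\big(\prod_{i\in I}\la_i\big)\sum_{i\notin I}\la_i\ge E_s\varphi_s$. Also, every set of $s+1$ indices contains an index larger than $s$. This proves \eqref{sym}, and iteration gives the bound on $\varphi_k$. Moreover $\tr H\le k+E/\la=2k$. The first expectation in (b) equals $(k+1)\varphi_{k+1}/\varphi_k$, so it is bounded by \eqref{sym}.

Appending a column $x$ to $M$ shows that
$$\sum_{|J|=s}v_J\,d^2(x,V_J)=\varphi_{s+1}([M,x])-\varphi_{s+1}(M).$$
The right side depends only on $MM^*$ and $x$. Hence, in both (a) and (b), the matrix $\Ex P_J$ and the law of $|J|$ depend only on $MM^*$. We may therefore assume that the columns are orthogonal, with squared lengths $\la_i$.

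In (a) the indices are then selected independently, with probabilities $\la_i/(\la_i+\la)$. Thus $\Ex P_J=H$ and $\Ex|J|^2\le(2k)^2+2k$.

In (b), let $M'$ be $M$ without its $i$-th column. Since $E_{k-1}(M')\ge E$, \eqref{sym} gives $\varphi_k(M')\ge\la\varphi_{k-1}(M')$. Therefore
$$\Pr(i\in J)=\frac{\la_i\varphi_{k-1}(M')}{\la_i\varphi_{k-1}(M')+\varphi_k(M')}\le\frac{\la_i}{\la_i+\la}.$$
As $H$ and $\Ex P_J$ are diagonal in the same basis, $\|(I-H)x\|\le\|(I-\Ex P_J)x\|\le\Ex\|(I-P_J)x\|$.
\end{proof}

We use two standard facts about random matrices.

\begin{lemma}[{\cite[Theorem 4.6.1 and its proof]{Ver}}]\label{embed}
Let $A$ be subgaussian with constant $\kappa$, and let $P$ be a fixed orthogonal projection of rank at most $n$. There is $C_0=C_0(\kappa)$ such that, for $u\ge0$,
$$\Pr\Big(\|P(A^*A-I)P\|_\op>C_0\,\psi\big((n+u)/r\big)\Big)\le2\exp(-u).$$
\end{lemma}

\begin{lemma}\label{gauss}
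Let $A$ be Gaussian and let $W$ be a fixed subspace of dimension $1\le n\le r$. The factor $Z$ by which $A$ multiplies squared $n$-dimensional volumes in $W$ satisfies $\Ex Z^q\le C(r,q,n)<\infty$ for all $q>-(r-n+1)/2$. The least singular value of $A|_W$ is smaller than $t$ with probability at most $C(r)t$.
\end{lemma}

\begin{proof}
In an orthonormal basis, $A|_W$ is an $r\times n$ Gaussian matrix. By Gram--Schmidt, $r^nZ$ is a product of independent $\chi^2$ variables with $r,\dots,r-n+1$ degrees of freedom. This gives the moments. The least singular value is at least $n^{-1/2}$ times the smallest distance from a column to the span of the others, and each such distance has the law of $\chi_{r-n+1}/\sqrt r$.
\end{proof}

\subsection{New results and proof of Theorem \ref{upper}}

We first bound the share that a single point can have in the error of a bundle. Such shares are called sensitivities \cite{LS}. Our argument follows the pattern of \cite{EV,VX} for integer points: find a small set that controls the largest distance, and then remove such sets repeatedly. We need a version that is independent of $m$.

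\begin{lemma}\label{sens}
Let $\G=\{g_1,\dots,g_m\}$ lie in a union of $l$ subspaces of dimension $k$, with $\sum_j\|g_j\|^2\le1$. Let $0<\rho\le1/2$ and $0<\beta<1$. There are weights $s_j>0$ with $\sum_js_j=1$ such that, for every bundle $B$ and every $j$,
$$d^2(g_j,B)\le\Lambda s_j\big(e(\G,B)+\rho\big),\qquad \Lambda=C(k,l,\beta)\rho^{-\beta}\ge1.$$
\end{lemma}

\begin{proof}
It suffices to find numbers $\sigma_j\ge0$ with $d^2(g_j,B)\le\sigma_j(e(\G,B)+\rho)$ and $\sum\sigma_j\le C\rho^{-2\beta}$. We can then replace $\beta$ by $\beta/2$, add $1/m$ to each $\sigma_j$, and normalize. Treating the $l$ subspaces separately and omitting zero vectors, we may assume that $g_j=\sqrt{w_j}\,u_j$, where the $u_j$ are unit vectors in one $k$-dimensional space $U$.

\emph{Step 1.} We claim that every nonempty index set $X$ has a nonempty subset $K$ of size at most $h=h(k,l,\beta)$ such that
\begin{equation}\label{core}
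d^2(u_j,B)\le\rho^{-\beta}\Big(k\rho+\sum_{i\in K}d^2(u_i,B)\Big)\qquad\text{for all }j\in X\text{ and all }B.
\end{equation}
We build a tree whose nodes are tuples $(K_1,\dots,K_l)$ of subsets of $X$, all empty at the root. At a node, define operators on $U$ by
$$\Sigma_a=\rho I_U+\sum_{i\in K_a}u_iu_i^*,\qquad 1\le a\le l.$$
If some $j\in X$ has $u_j^*\Sigma_a^{-1}u_j>\rho^{-\beta}$ for every $a$, select one such $j$. It belongs to none of the $K_a$. Create $l$ children, adding $j$ to $K_a$ in the $a$-th child. If there is no such $j$, the node is a leaf. The root is not a leaf.

Each addition to $K_a$ multiplies $\det\Sigma_a$ by more than $\rho^{-\beta}$. So $n=|K_a|$ satisfies $\rho^{k-\beta n}\le(1+n)^k$. Since $\rho\le1/2$, either $\beta n\le k$ or $2^{\beta n-k}\le(1+n)^k$. Thus the size of the tree is bounded in terms of $k,l,\beta$. Let $K$ be the set of all selected indices.

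Given $B=\{V_1,\dots,V_l\}$, descend from the root, each time choosing a child $a$ for which $V_a$ is nearest to the selected vector. At the leaf, each $j\in X$ has an $a$ with $u_ju_j^*\preceq\rho^{-\beta}\Sigma_a$. Taking the trace against the projection onto $V_a^\perp$ gives \eqref{core}, because $d(u_i,V_a)=d(u_i,B)$ for $i\in K_a$.

\emph{Step 2.} Give each index $j$ the mass $w_j$. Apply Step 1 to the indices of positive mass, and remove mass at unit speed from every member of $K$ until one of them is exhausted. Then repeat. Index $j$ is exhausted at some time $t_j\le\sum_iw_i\le1$. Integrating \eqref{core} over $[0,t_j]$ gives
$$t_j\,d^2(u_j,B)\le\rho^{-\beta}\big(k\rho+e(\G,B)\big).$$
Since also $\rho\,d^2(u_j,B)\le\rho$, we can take $\sigma_j=2k\rho^{-\beta}w_j/(t_j+\rho)$. The mass of $j$ is removed at times $t\le t_j$, and the total speed of removal is at most $h$. Hence
$$\sum_j\frac{w_j}{t_j+\rho}\le\int_0^1\frac{h\,dt}{t+\rho}=h\log(1+1/\rho)\le C\rho^{-\beta}.$$
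This is the required bound on $\sum\sigma_j$.
\end{proof}

The scheme fits its subspaces to noisy points. The next lemma compares such a subspace with random spans of the noiseless points. It needs no spectral gap.

\begin{lemma}\label{transfer}
Let $M=G+R$, where $\|R\|^2\le\rho$ and $E=E_k(G)\ge4\rho>0$. Let $V$ be a best subspace of dimension at most $k$ for $M$. Draw $J$ as in Lemma \ref{vol}(b) for the matrix $G$, with columns $g_j$, and let $V_J=\spn\{g_i\}_{i\in J}$. Then there are $b_j\ge0$ with $\sum_jb_j^2\le2k\rho$ and
$$d(g_j,V)\le4k\,\Ex\,d(g_j,V_J)+b_j .$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $V^\perp$. By the Lipschitz property, $\|\Pi M\|=\sqrt{E_k(M)}$ lies between $\frac12\sqrt E$ and $\frac32\sqrt E$. The space $V$ is spanned by $k$ leading eigenvectors of $MM^*$. Hence $\Pi MM^*=\Pi MM^*\Pi$, and this matrix has operator norm at most $\frac94E$. Also $\|\Pi MR^*\|_\op\le\frac34E$.

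Let $\la$ and $H$ be as in Lemma \ref{vol} for $G$, and put $y_j=(GG^*+\la I)^{-1}g_j$. Then
$$g_j=\la y_j+GG^*y_j=\la y_j+MM^*y_j-MR^*y_j-RG^*y_j .$$
It follows that
$$\|\Pi g_j\|\le(\la+3E)\|y_j\|+\sqrt\rho\,\|G^*y_j\|\le4k\|(I-H)g_j\|+\sqrt\rho\,\|G^*y_j\|.$$
Apply Lemma \ref{vol}(b), and note that $\sum_j\|G^*y_j\|^2=\tr H^2\le2k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Every bundle has error at most $1$, so we may assume that $\rho\le1/2$. Fix $0<p<(r-k)/2$ and $0<\beta<1$, to be chosen at the end. The constants $c,C$ may depend on $k,l,r,\alpha,\delta,p,\beta$.

Let $\{U_1,\dots,U_l\}$ be an optimal bundle for $\F$, and let $g_j$ be a nearest point to $f_j$ in $\bigcup U_i$. Write $\G=\{g_j\}$ and $M=G+R$, so that $\|G\|\le1$ and $\|R\|^2\le\rho$. Take $s_j$ and $\Lambda$ from Lemma \ref{sens}. In this proof $v_J$ and $V_J$ refer to $G$. Let $Z_J$ be the factor by which $A$ multiplies $v_J$, with $Z_J=1$ if $v_J=0$.

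\emph{Step 1: The random event.} We have $\Ex\|AR\|^2\le\rho$ and $\sum_{|J|=k}v_J\le\|G\|^{2k}\le1$. By Lemma \ref{gauss} and Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{event}
\|AR\|^2\le C\rho,\qquad\sum_{|J|=k}v_JZ_J^{k/\beta}\le C,\qquad\sum_{|J|=k}\sum_{j=1}^mv_Js_jZ_{J\cup\{j\}}^{-p}\le C.
\end{equation}

If $r\le k^2$, put $T=\emptyset$. If $r>k^2$, put $t=c/\Lambda$, and let $T$ be the set of those $j$ for which $A$ has least singular value less than $t$ on $U+\R g_j$, for some sum $U$ of at most $k$ of the spaces $U_i$. The spaces $U+\R g_j$ have dimension at most $k^2+1\le r$. So Lemma \ref{gauss} gives $\Ex\sum_{j\in T}s_j\le Ct$. For small $c$, with probability at least $1-\delta/2$,
\begin{equation}\label{event2}
\sum_{j\in T}s_j\le\frac1{4\Lambda}.
\end{equation}
From now on $A$ is fixed and satisfies \eqref{event} and \eqref{event2}.

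\emph{Step 2: Reduction to one cell.} Let $\bS$ be $\alpha$-optimal for $A\F$ and let $B$ be generated by $\bS$. Since $e_0(A\F)\le\|AR\|^2$, every cell $S$ satisfies
\begin{equation}\label{small}
E_k(AG_S)\le\big(\sqrt{E_k(AM_S)}+\|AR\|\big)^2\le C\rho .
\end{equation}
Put $\eta=e(\G,B)$. As $e(\F,B)\le2\eta+2\rho$, it suffices to bound $\eta$, and we may assume that $\eta\ge32l\rho$. Then $d^2(g_j,B)\le2\Lambda s_j\eta$, so the indices in $T$ contribute at most $\eta/2$ to $\eta$. Hence there is a cell $S$, with fitted subspace $V$, such that
\begin{equation}\label{cell}
\frac\eta{2l}\le\sum_{j\in S\setminus T}d^2(g_j,B)\le\sqrt{2\Lambda\eta}\sum_{j\in S\setminus T}\sqrt{s_j}\,d(g_j,V).
\end{equation}
Let $E=E_k(G_S)$. The first inequality in \eqref{cell} gives
$$\sqrt{\eta/(2l)}\le\sqrt{E_k(M_S)}+\sqrt\rho\le\sqrt E+2\sqrt\rho,$$
and so $E\ge\eta/(8l)\ge4\rho$.

On the pairs $(J,j)$ with $J\subseteq S$, $|J|=k$ and $j\in S\setminus T$, define a measure $\mu$ and two functions by
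$$\mu(J,j)=\frac{v_Js_j}{\varphi_k(G_S)},\qquad X=\frac{d^2(g_j,V_J)}{s_j},\qquad Z=Z_{J\cup\{j\}}.$$
The total mass of $\mu$ is at most $1$. Apply Lemma \ref{transfer} to $M_S=G_S+R_S$ and use $\sum\sqrt{s_j}\,b_j\le\sqrt{2k\rho}$. Then \eqref{cell} becomes
\begin{equation}\label{key}
\eta\le C\rho^{-\beta}\Big(\rho+\Big(\int X^{1/2}d\mu\Big)^2\Big).
\end{equation}

\emph{Step 3: Three integrals.} We claim that
\begin{equation}\label{three}
\int X\,d\mu\le CE,\qquad\int Z^{-p}d\mu\le CE^{-k},\qquad\int XZ\,d\mu\le C\rho^{1-\beta}.
\end{equation}
The first bound is Lemma \ref{vol}(b). The second follows from \eqref{event} and $\varphi_k(G_S)\ge E^k/k!$. For the third, \eqref{sym} and \eqref{small} give
$$\int XZ\,d\mu\le\frac{(k+1)\varphi_{k+1}(AG_S)}{\varphi_k(G_S)}\le C\rho\,\frac{\varphi_k(AG_S)}{\varphi_k(G_S)}.$$
The last ratio is the mean of $Z_J$ with respect to the probabilities $v_J/\varphi_k(G_S)$. By Jensen's inequality and \eqref{event}, it is at most $(CE^{-k})^{\beta/k}\le C\rho^{-\beta}$.

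\emph{Step 4: The case $r\le k^2$.} Let $a=\min\{1,p\}/2$ and write
$$X^{1/2}=(XZ)^a\,(Z^{-p})^{a/p}\,X^{1/2-a}.$$
The three exponents are nonnegative and their sum is at most $1$. H\"older's inequality and \eqref{three} give
$$\Big(\int X^{1/2}d\mu\Big)^2\le C\rho^{2a(1-\beta)}E^{1-2a(1+k/p)}.$$
The exponent of $E$ is $-k/p$ if $p\ge1$, and $1-p-k$ if $p<1$. It is negative in both cases, so we may replace $E$ by $\eta/(8l)$. By \eqref{key}, either $\eta\le C\rho^{1-\beta}$ or
$$\eta^{1+k/p}\le C\rho^{1-\beta-\beta/(2a)}.$$
As $p\uparrow(r-k)/2$ we have $p/(p+k)\to(r-k)/(r+k)$. Taking $p$ close to $(r-k)/2$ and then $\beta$ small, we obtain $\eta\le C\rho^\theta$.

\emph{Step 5: The case $r>k^2$.} The space $V_J$ lies in a sum of at most $k$ of the $U_i$. Since $j\notin T$, we have $Z\ge t^{2k+2}$ on all pairs of positive measure with $X>0$. Thus
$$\Big(\int X^{1/2}d\mu\Big)^2\le\int X\,d\mu\le t^{-2k-2}\int XZ\,d\mu\le C\rho^{1-(2k+3)\beta}.$$
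By \eqref{key}, $\eta\le C\rho^{1-(2k+4)\beta}$, and we take $\beta$ small.

\emph{Step 6: The exponent $1$ for $r\ge k^2+k$.} In this case all sums of at most $k+1$ of the $U_i$ have dimension at most $r$. With probability at least $1-\delta$, we have $\|AR\|^2\le C\rho$ and the singular values of $A$ on all these sums lie in $[c,C]$. We use this event in place of Step 1. Then \eqref{small} holds, and $c\le Z_J\le C$ whenever $|J|\le k+1$. For every cell with $E_k(G_S)>0$, \eqref{sym} gives
$$E_k(G_S)\le(k+1)\frac{\varphi_{k+1}(G_S)}{\varphi_k(G_S)}\le C\frac{\varphi_{k+1}(AG_S)}{\varphi_k(AG_S)}\le CE_k(AG_S)\le C\rho .$$
Hence $\cost(\F,\bS)\le C\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

The example consists of a point $f$ and many other points orthogonal to it. After the reduction, some $k$ of these points almost contain $f$ in their span. A cell formed by them and $f$ has a very small cost in $\R^r$, but the subspace fitted to it in $\R^N$ misses $f$.

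\begin{proof}
\emph{Step 1: The data.} Put $s=r-k$ and $t=\lceil s/k\rceil$. Since $r\le k^2$, we have $t\le k-1$. Choose orthonormal vectors $u_0,\dots,u_k,w$ and an $s$-dimensional space $L$ orthogonal to them. Choose $t$-dimensional subspaces $L_1,\dots,L_k$ of $L$ in general position, so that
\begin{equation}\label{general}
\dim\sum_{i\in I}L_i=\min\{s,t|I|\}\ge s|I|/k\qquad\text{for all }I\subseteq\{1,\dots,k\}.
\end{equation}
For $i\le k$, enlarge $\R u_i+L_i$ to a $k$-dimensional space $U_i$ by adding new orthogonal directions. Let $U_{k+1},\dots,U_{l-1}$ be $k$-dimensional spaces made of further new orthogonal directions, and write $U=U_{l-1}$. All the $U_i$ are orthogonal to $u_0$ and $w$.

Fix an integer $q>lk$ with $\alpha(q-lk)>q$. For large $n$, let
$$\tau=n^{-k/s}\log n,\qquad\sigma=\tau\log n.$$
In each $U_i$ fix $q$ unit vectors, any $k$ of which are independent, and call them anchors. The data set $\F_n$ consists of:
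\begin{itemize}
\item the anchors of $U_1,\dots,U_{l-2}$;
\item the two points $z\pm\sigma w$ for each anchor $z$ of $U$;
\item the point $f=u_0/2$;
\item the points $x_{ij}=u_i+y_{ij}$ for $1\le i\le k$ and $1\le j\le n$, where the $y_{ij}$ are independent standard Gaussian vectors in $L_i$.
\end{itemize}
The bundle $\{U_1,\dots,U_{l-1},\R f\}$ shows that $e_0(\F_n)\le2q\sigma^2$. With probability tending to $1$, the sum of the squared norms of the points lies in $[n,C'n]$ for a constant $C'$.

For now let $A$ be a fixed matrix with the following two properties.
\begin{enumerate}
\item[(i)] $A$ is injective on each $U_i+\R f$ and on $U+\R w$, and the spaces $AU_i$ are distinct.
\item[(ii)] $\ker A$ contains a vector $c_0f+\sum_{i=1}^kc_iu_i+b$ with $b\in L$ and $c_1\cdots c_k\ne0$.
\end{enumerate}
Implicit constants in Steps 2--4 may depend on everything except $n$. Put $\gamma=d^2(Aw,AU)>0$.

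\emph{Step 2: A cheap cell.} Let $Y$ count the tuples $(j_1,\dots,j_k)$ for which
\begin{equation}\label{hit}
\Big\|\sum_{i=1}^kc_iy_{ij_i}-b\Big\|\le\tau .
\end{equation}
By \eqref{general}, the sum is a nondegenerate Gaussian vector in $L$. So $\Ex Y$ has order $n^k\tau^s=(\log n)^s$.

Suppose that a second tuple differs from the first exactly in the positions in $I$. Conditionally on the vectors of the first tuple, it satisfies \eqref{hit} with probability $O(\tau^{s|I|/k})$, again by \eqref{general}. There are at most $n^{|I|}$ such tuples. If $|I|=k$, the two events are independent. Therefore
$$\operatorname{Var}Y=O\big((\log n)^{s(k-1)/k}\,\Ex Y\big)=o\big((\Ex Y)^2\big).$$
Thus, with probability tending to $1$, some tuple satisfies \eqref{hit}. Write $x_i=x_{ij_i}$. By (ii), $\|A(c_0f+\sum c_ix_i)\|=O(\tau)$. Hence the matrix $[Af,Ax_1,\dots,Ax_k]$ has $E_k=O(\tau^2)=o(\sigma^2)$.

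Let $\bS$ have the cell $\{f,x_1,\dots,x_k\}$ and, for each $i\le l-1$, one cell with the remaining points attached to $U_i$. Then
\begin{equation}\label{cheap}
\cost(A\F_n,\bS)\le(2q\gamma+o(1))\sigma^2 .
\end{equation}

\emph{Step 3: The partition is $\alpha$-optimal.} We claim that
\begin{equation}\label{opt}
e_0(A\F_n)\ge\big(2(q-lk)\gamma-o(1)\big)\sigma^2 .
\end{equation}
Discard the points $x_{ij}$, which can only lower $e_0$ and leaves a deterministic set. Take optimal bundles for its image, with all members of dimension exactly $k$. Their errors tend to zero. By compactness, it suffices to prove the claim along subsequences on which the bundles converge.

The limit bundle covers $Af$ and the images of all anchors. Since $q>lk$, for each $i$ some member contains the images of $k$ anchors of $U_i$, and hence equals $AU_i$. By (i), these are $l-1$ different members, none of which contains $Af$. So exactly one member equals $AU$. Each of the others contains the images of at most $k-1$ anchors of $U$.

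Let $W_n$ be the member converging to $AU$. For large $n$ and for at least $q-lk$ anchors $z$ of $U$, it is the nearest member to both points $A(z\pm\sigma w)$. By the parallelogram law, each such pair contributes at least $2\sigma^2d^2(Aw,W_n)=(2\gamma+o(1))\sigma^2$. This proves \eqref{opt}.

By \eqref{cheap}, \eqref{opt} and the choice of $q$, the partition $\bS$ is $\alpha$-optimal for large $n$. Also, \eqref{opt} implies $e_0(\F_n)>0$.

\emph{Step 4: The generated bundle.} For small $\sigma$, the subspaces fitted to the cells attached to $U_1,\dots,U_{l-1}$ are these spaces themselves. In the remaining cell, $f$ has norm $1/2$ and is orthogonal to $x_1,\dots,x_k$, whose Gram matrix dominates the identity. So the fitted subspace is $\spn\{x_1,\dots,x_k\}$. All $l$ fitted subspaces are orthogonal to $f$, and the error is at least $1/4$.

Hence the normalized data $\widehat\F_n$ satisfy, with probability tending to $1$,
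$$\err_\alpha(\widehat\F_n,A)\ge\frac1{4C'n},\qquad 0<e_0(\widehat\F_n)\le\frac{2q\sigma^2}{n}=2q\,n^{-\frac{r+k}{r-k}}(\log n)^4 .$$
Since $\theta>(r-k)/(r+k)$, it follows that $\err_\alpha(\widehat\F_n,A)>Ce_0(\widehat\F_n)^\theta>0$ with probability tending to $1$.

\emph{Step 5: Arbitrary distributions.} Let $A$ be as in the theorem, and let $Q$ be an independent uniformly random orthogonal matrix. Almost surely, $\ker(AQ)$ meets any given subspace of dimension at most $r$ only in $0$. Since $r\ge k+1$, this gives (i) for $AQ$. The kernel meets the $(r+1)$-dimensional space $\spn\{u_0,\dots,u_k\}+L$ nontrivially, and almost surely it meets the hyperplanes $c_i=0$ of that space only in $0$. This gives (ii).

By dominated convergence, the conclusion of Step 4 holds for the data $Q\widehat\F_n$ and the matrix $A$ with probability tending to $1$, jointly over $A$, $Q$ and the $y_{ij}$. For large $n$, Fubini's theorem lets us fix $Q$ and the $y_{ij}$.
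\end{proof}

\subsection{Proof of Theorem \ref{relative} and related statements}

We control a cell through the spans of random subsets of expected size at most $2k$. A single weighted sum over all index sets then handles all cells at once.

\begin{proof}[Proof of Theorem \ref{relative}]
Here $v_J$ and $P_J$ refer to $M$, and $\Delta=A^*A-I$. For two index sets $J,J'$, put
$$n=|J|+|J'|,\qquad\omega=\|P_{J\cup J'}\Delta P_{J\cup J'}\|_\op .$$
Let $u=u(J,J')$ be the least $u\ge0$ such that $\omega\le C_0\psi((n+u)/r)$. By Lemma \ref{embed}, the expectation of $\exp(u/2)$ over $A$ is at most $3$.

The weights $\pi_J=k^{|J|}v_J$ have sum $\det(I+kM^*M)\le\exp(k)$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{prior}
\sum_{J,J'}\pi_J\pi_{J'}\exp\big(u(J,J')/2\big)\le\Gamma,\qquad\text{where }\Gamma=3\exp(2k)/\delta .
\end{equation}
Fix such an $A$. Let $S$ be any index set with $E=E_k(M_S)>0$, and put $D_S=k\log(3/E)+\log(1/\delta)$.

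\emph{Step 1: Change of measure.} Let $\la$ and $H$ be as in Lemma \ref{vol} for $M_S$, and draw $J,J'\subseteq S$ independently as in part (a). Expectations now refer to this draw. The normalizing constant is at least $1$, so each $J$ has probability at most $\la^{-|J|}v_J=\pi_JE^{-|J|}$. By \eqref{prior}, the variable
$$Y=u/2-n\log(1/E)-\log\Gamma$$
satisfies $\Ex\exp(Y)\le1$. Hence $\Ex\max\{Y,0\}^2\le2$. Since $\Ex n^2\le24k^2$, we get $(\Ex(n+u)^2)^{1/2}\le CD_S$, and therefore
$$\e_0:=(\Ex\omega^2)^{1/2}\le C\psi(D_S/r).$$

\emph{Step 2: Averaging.} Recall that $H=\Ex P_J$, so $\Ex\|P_Jy\|^2=y^*Hy$ for every $y$. By independence and the Cauchy--Schwarz inequality,
$$|y^*H\Delta Hy|\le\Ex\big(\omega\|P_Jy\|\,\|P_{J'}y\|\big)\le\e_0\,y^*Hy .$$
Also $|\tr(\Delta P_J)|\le|J|\,\omega$. Thus
\begin{equation}\label{ridge}
\|H^{1/2}\Delta H^{1/2}\|_\op\le\e_0,\qquad|\tr(\Delta H)|\le3k\e_0 .
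\end{equation}

\emph{Step 3: The cost of one cell.} Put $T=(M_S^*M_S+\la I)^{1/2}$, $W=M_ST^{-1}$ and $K=W^*\Delta W$. Since $WW^*=H$, \eqref{ridge} gives $\|K\|_\op\le\e_0$ and $|\tr K|\le3k\e_0$. For an orthogonal projection $Q$ of $\R^S$ with $k$-dimensional kernel,
$$\|AM_SQ\|^2-\|M_SQ\|^2=\tr(KTQT)=\la\tr K+\tr\big(K(TQT-\la I)\big).$$
The matrix $TQT$ has the same eigenvalues as $QT^2Q=QM_S^*M_SQ+\la Q$. So $TQT-\la I$ has $k$ eigenvalues equal to $-\la$, and the others are nonnegative with sum $\|M_SQ\|^2$. As $k\la=E\le\|M_SQ\|^2$, we obtain
$$\big|\,\|AM_SQ\|^2-\|M_SQ\|^2\big|\le\e_0\big(4E+\|M_SQ\|^2\big)\le5\e_0\|M_SQ\|^2 .$$
The minima over $Q$ of $\|AM_SQ\|^2$ and $\|M_SQ\|^2$ are $E_k(AM_S)$ and $E$. Hence
$$|E_k(AM_S)-E|\le CE\,\psi(D_S/r).$$

\emph{Step 4: Summation.} Let $\bS$ be a partition with cell costs $x_i=E_k(M_{S_i})$ and $x=\sum x_i>0$. Cells with $x_i=0$ have $E_k(AM_{S_i})=0$ and can be omitted. By concavity of the logarithm, $\sum(x_i/x)D_{S_i}\le D(x)$. Since $\psi$ is concave and increasing, $\sum x_i\psi(D_{S_i}/r)\le x\,\psi(D(x)/r)$.
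\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
On $(0,1]$ the function $D$ decreases, while $xD(x)$, and hence $x\psi(D(x)/r)$, increases. For large $C_1$, Theorem \ref{relative} therefore gives
$$|\cost(A\F,\bS)-\cost(\F,\bS)|\le\tfrac\e3\max\{\cost(\F,\bS),\eta\}\qquad\text{for all }\bS .$$
An optimal partition for $\F$ shows that $e_0(A\F)\le(1+\e/3)\max\{e_0(\F),\eta\}$. If $\bS$ is $\alpha$-optimal for $A\F$, then either $\cost(\F,\bS)\le\eta$ or $(1-\e/3)\cost(\F,\bS)\le\alpha e_0(A\F)$. The first assertion follows, since $(1+\e/3)/(1-\e/3)\le1+\e$.

For \eqref{new}, take $\eta=3l\delta^{-1/k}\exp(-\e^2r/(C_1k))$. If this number exceeds $1$, then \eqref{new} is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{logsharp}]
Let $t=\min\{\lfloor r/k\rfloor,\lfloor\frac14\log_2(1/\eta)\rfloor\}$. For large $k$ we have $1\le t\le k$ and $m:=k2^t+1\le1/\eta$. Take orthonormal vectors $f$ and $w_{ij}$, with $1\le i\le k$ and $1\le j\le t$. Before normalization, the data are $f$ and all the vectors $t^{-1/2}\sum_j\pm w_{ij}$, $1\le i\le k$.

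Put $a=Af$ and $\xi_{ij}=\sqrt r\,\langle Aw_{ij},a/\|a\|\rangle$. The $\xi_{ij}$ are independent standard Gaussian variables. Let
$$x_i=-t^{-1/2}\sum_j\operatorname{sign}(\xi_{ij})w_{ij},\qquad y=k^{-1/2}\sum_ix_i .$$
Then $Ay=-b\,a/\|a\|+z$, where $b=(ktr)^{-1/2}\sum|\xi_{ij}|$ and $z\perp a$. Given $a$, the components of the $Aw_{ij}$ orthogonal to $a$ are independent of the $\xi_{ij}$. So $r\|z\|^2$ has law $\chi^2_{r-1}$.

Put $\nu=\sqrt{kt/r}\le1$. By Chebyshev's inequality, as $k\to\infty$,
$$b/\nu\to\sqrt{2/\pi},\qquad(\|a\|^2-1)/\nu\to0,\qquad(\|z\|^2-1)/\nu\to0$$
in probability, uniformly in $r$ and $t$. Since $\sqrt{2/\pi}-1/\pi>1/3$, for $k\ge k_0$ we have, with probability at least $9/10$,
$$\tfrac12\|A(f+y)\|^2=\tfrac12\big((\|a\|-b)^2+\|z\|^2\big)\le1-\nu/3 .$$
The orthonormal cell $\{f,x_1,\dots,x_k\}$ thus has cost $1$ before the reduction and at most $1-\nu/3$ after it. The remaining points form $k$ cells of cost zero. Normalization divides all costs by $m\le1/\eta$, and $\nu$ is at least a constant multiple of $\min\{1,\sqrt{k\log(1/\eta)/r}\}$.
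\end{proof}

\section{Conclusions and related work}

We have studied the scheme of \cite{AACM} in two regimes. For fixed $r>k$, its error is bounded by a power of the optimal error, and the exponent changes abruptly between $r=k^2$ and $r=k^2+1$. For $r$ of order $\e^{-2}k\log(3l/\rho)$, it returns a model with error at most $(1+\e)\rho$ on any normalized $(l,k,\rho)$-sparse data set.

Some questions remain. The constant in Theorem \ref{upper} is large, because of the tree in Lemma \ref{sens}, and the endpoint $\theta=\theta(k,r)$ is not settled for $r<k^2+k$. The upper bounds include exactly optimal partitions and all values of $l$. Theorem \ref{lower}, however, needs $\alpha>1$ and $l\ge k+2$, and we do not claim sharpness without these conditions.

The problem considered here is often called projective clustering. The cost of a partition is the value of a constrained low rank approximation problem of rank $lk$. The projection-cost preserving sketches of Cohen, Elder, Musco, Musco and Persu \cite{CEMMP} therefore apply with $r=O(lk/\e^2)$. Kerber and Raghvendra \cite{KR} treat affine subspaces and other powers of the distance, in a dimension proportional to $k^2\log m$ up to factors depending on $\e$ and $\log k$. These two bounds do not depend on $\rho$. Corollary \ref{cor} improves on both when $\log(3l/\rho)$ is small compared with $\min\{l,k\log m\}$, and Theorem \ref{upper} applies in dimensions that neither reaches. For clustering around $l$ points, $O(\e^{-2}\log(l/\e))$ dimensions suffice \cite{MMR}. Charikar and Waingarten \cite{CW} preserve the optimal value for a single subspace and for unions of lines. Recovery of labels after a random projection, under a statistical model, is studied in \cite{HTB}. H\"older bounds for the inverse of a generic projection of a set appear in a different setting in \cite{HK}.

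Several of our tools come from earlier work. Sensitivities were used to analyze random projections in \cite{CW}, and Lemma \ref{sens} adapts ideas of \cite{EV,VX}. The sampling identities behind Lemma \ref{vol} are known from \cite{DRVW,DKM}. In the proof of Theorem \ref{relative}, the change of measure is of the PAC-Bayesian type \cite{McA}, and the passage from \eqref{ridge} to the cost of a cell is a variant of the regularized spectral argument in \cite{CMM,MM}.

\begin{thebibliography}{99}

\bibitem{AACM} A. Aldroubi, M. Anastasio, C. Cabrelli and U. Molter, \emph{A dimension reduction scheme for the computation of optimal unions of subspaces}, arXiv:1008.2804.

\bibitem{ACM} A. Aldroubi, C. Cabrelli and U. Molter, \emph{Optimal non-linear models for sparsity and sampling}, J. Fourier Anal. Appl. 14 (2008).

\bibitem{CW} M. Charikar and E. Waingarten, \emph{The Johnson--Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction}, arXiv:2205.00371.

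\bibitem{CEMMP} M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, \emph{Dimensionality reduction for $k$-means clustering and low rank approximation}, STOC 2015, arXiv:1410.6801.

\bibitem{CMM} M. B. Cohen, C. Musco and C. Musco, \emph{Input sparsity time low-rank approximation via ridge leverage score sampling}, SODA 2017.

\bibitem{DKM} M. Derezi\'nski, R. Khanna and M. W. Mahoney, \emph{Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method}, arXiv:2002.09073.

\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory of Computing 2 (2006).

\bibitem{EV} M. Edwards and K. Varadarajan, \emph{No coreset, no cry: II}, FSTTCS 2005.

\bibitem{HTB} R. Heckel, M. Tschannen and H. B\"olcskei, \emph{Dimensionality-reduced subspace clustering}, arXiv:1507.07105.

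\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin, \emph{Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces}, Nonlinearity 12 (1999).

\bibitem{KR} M. Kerber and S. Raghvendra, \emph{Approximation and streaming algorithms for projective clustering via random projections}, arXiv:1407.2063.

\bibitem{LS} M. Langberg and L. J. Schulman, \emph{Universal $\e$-approximators for integrals}, SODA 2010.

\bibitem{MMR} K. Makarychev, Y. Makarychev and I. Razenshteyn, \emph{Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering}, STOC 2019, arXiv:1811.03195.

\bibitem{McA} D. A. McAllester, \emph{PAC-Bayesian model averaging}, COLT 1999.

\bibitem{MM} C. Musco and C. Musco, \emph{Projection-cost-preserving sketches: proof strategies and constructions}, arXiv:2004.08434.

\bibitem{VX} K. Varadarajan and X. Xiao, \emph{A near-linear algorithm for projective clustering integer points}, SODA 2012.

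\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
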